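# A Short Proof of the Regret Bound for Approximate Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Learned mirror descent* replaces a mirror map and its inverse by two neural networks, which invert each other only approximately. Its basic guarantee is a regret bound of Tan, Mukherjee, Tang and Schönlieb for strongly convex objectives. We give a short proof of this bound, with the same hypotheses and constants, for any norm and any positive step-sizes. We split the proximal objective into two strongly convex functions and apply the Polyak–Łojasiewicz inequality to each. That inequality has a one-line proof, which we include, and no result on exact mirror descent is needed. We also treat subgradients, constraints, and the companion bound for relatively smooth objectives.

**Key words.** Mirror descent, inexact mirror maps, regret bounds, strong convexity.

## 1. Introduction

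Many tasks in imaging and machine learning reduce to a problem

$$\min_{x\in\mathcal X} f(x), \tag{1.1}$$

with $f$ convex and $\mathcal X\subseteq\mathbb R^n$ a convex set. Mirror descent (MD) solves (1.1) by mapping each iterate to the dual space, taking a gradient step there, and mapping back [1, 9].

Tan et al. proposed in [12] to learn both maps from data. The backward map then fails to invert the forward map exactly, and their main theorem [12, Thm 3.1] bounds the regret in terms of this *forward-backward inconsistency*. Their proof expands a difference of Bregman distances, regroups it several times, and applies Young's inequality to three inner products, with weights chosen so that the squared distances cancel.

The same authors later absorbed the inconsistency into the gradient oracle [13, Sec. 3], following the stochastic approximation analysis of Nemirovski et al. [8]. Carried out in the deterministic setting, this is the shortest earlier route to the theorem that we know. It first establishes the one-step inequality for exact MD [8, Lemma 2.1], which rests on the three-point identity of Chen and Teboulle [2]. It then removes the gradient error using strong convexity of $f$, an idea also found in the work of Devolder et al. [3].

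Inexact MD has been studied under other assumptions as well. Manoj and Patel consider approximate stationary points under relative smoothness [6, Sec. 4], while Schlisselberg et al. measure the error by the suboptimality in each subproblem [14].

### 1.1. Contributions

We prove [12, Thm 3.1] directly, without an analysis of exact MD. The key observation is that the inconsistency is the gradient, at the current iterate, of a strongly convex function whose values already contain the regret and the telescoping terms. Two uses of the Polyak–Łojasiewicz inequality then give the one-step estimate, with no inner products to rearrange and no weights to choose.

The ingredients are classical. The inequality goes back to Polyak [11] and Łojasiewicz [4]. Bounds of this type control the stability terms of follow-the-regularized-leader, as presented by McMahan [7] and Orabona [10, Sec. 7.2]. It is also well known that two Bregman distances with different centers differ by an affine function; the three-point identity is a formula for that function. Our contribution is the splitting (3.3), which lets these facts do all of the work.

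Section 2 fixes notation and proves the one lemma we need. Section 3 contains the proof of the regret bound, followed by its extensions. Section 4 gives a case of equality, and Section 5 compares the proofs.

## 2. Background

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. A differentiable function $h$ is *$m$-strongly convex*, where $m>0$, if

$$h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\frac m2\|y-x\|^2\quad\text{for all }x,y. \tag{2.1}$$

Adding an affine function to $h$ does not affect (2.1).

**Definition 2.1 (Mirror Potential).** A *mirror potential* with parameter $\sigma>0$ is a $\sigma$-strongly convex $C^1$ function $\Psi$. Its *Bregman distance* is

$$B(x,y)=\Psi(x)-\Psi(y)-\langle\nabla\Psi(y),x-y\rangle .$$

For fixed $y$, the function $B(\cdot,y)$ is $\Psi$ plus an affine function. It is therefore $\sigma$-strongly convex. It is also non-negative, vanishes at $y$, and has gradient $\nabla\Psi(\cdot)-\nabla\Psi(y)$.

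**Lemma 2.2 (Polyak–Łojasiewicz Inequality).** *If $h$ is $m$-strongly convex, then for all $x,y$,*

$$h(x)-h(y)\le\frac{\|\nabla h(x)\|_*^2}{2m}.$$

*Proof.* With $a=\|\nabla h(x)\|_*$ and $r=\|y-x\|$, (2.1) gives $h(x)-h(y)\le ar-\frac m2r^2\le\frac{a^2}{2m}$. ∎

## 3. Main Results

As in [12, Thm 3.1], take $\mathcal X=\mathbb R^n$. Let $\{\tilde x_k\}$ be an arbitrary sequence, which in applications is produced by the learned maps. Let $t_k>0$ be step-sizes, and write $g_k=\nabla f(\tilde x_k)$. The exact MD step from $\tilde x_k$ is the minimizer $x_{k+1}$ of $\langle t_kg_k,\cdot\rangle+B(\cdot,\tilde x_k)$. This step and the inconsistency $e_k$ are given by

$$\nabla\Psi(x_{k+1})=\nabla\Psi(\tilde x_k)-t_kg_k,\qquad e_k:=\nabla\Psi(\tilde x_{k+1})-\nabla\Psi(x_{k+1}). \tag{3.1}$$

**Theorem 3.1 (Regret Bound for Approximate MD [12, Thm 3.1]).** *Let $f$ be $\mu$-strongly convex with $\mu>0$ and minimizer $x^*$, and let $\Psi$ be a mirror potential with parameter $\sigma$. Then for every $K\ge1$,*

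$$\sum_{k=1}^K t_k\big(f(\tilde x_k)-f(x^*)\big)\le B(x^*,\tilde x_1)+\sum_{k=1}^K\left[\frac{t_k^2}{\sigma}\|g_k\|_*^2+\Big(\frac1{2t_k\mu}+\frac1\sigma\Big)\|e_k\|_*^2\right]. \tag{3.2}$$

*Proof.* Write $B_k=B(\cdot,\tilde x_k)$, and define $h_k$ by splitting the proximal objective as

$$t_kf+B_k=h_k+B_{k+1}. \tag{3.3}$$

The two copies of $\Psi$ cancel, so $h_k$ is $t_kf$ plus an affine function, and is $t_k\mu$-strongly convex. At $\tilde x_k$, the left side of (3.3) has gradient $t_kg_k$, and $B_{k+1}$ has gradient $t_kg_k-e_k$ by (3.1). Hence $\nabla h_k(\tilde x_k)=e_k$. Using $B_j(\tilde x_j)=0$, and then Lemma 2.2 on each bracket,

$$\begin{aligned}
&t_k\big(f(\tilde x_k)-f(x^*)\big)+B_{k+1}(x^*)-B_k(x^*)\\
&\qquad=\big[h_k(\tilde x_k)-h_k(x^*)\big]+\big[B_{k+1}(\tilde x_k)-B_{k+1}(\tilde x_{k+1})\big]\\
&\qquad\le\frac{\|e_k\|_*^2}{2t_k\mu}+\frac{\|t_kg_k-e_k\|_*^2}{2\sigma}.
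\end{aligned} \tag{3.4}$$

Sum over $k$, and use $B_{K+1}(x^*)\ge0$ and $\|t_kg_k-e_k\|_*^2\le2t_k^2\|g_k\|_*^2+2\|e_k\|_*^2$. ∎

The main theorem is now proved. The next two remarks supply the extensions indicated in [12, Remarks 3.2 and 3.3].

*Remark 3.2 (Subgradients).* We used (2.1) for $f$ only at the base points $\tilde x_k$. For non-differentiable strongly convex $f$, it holds there with any $g_k\in\partial f(\tilde x_k)$, so the proof is unchanged. Minimality of $x^*$ was not used, so (3.2) holds for every comparison point.

*Remark 3.3 (Constraints).* Let $\mathcal X$ be closed and convex, let $x^*$ and all $\tilde x_k$ lie in $\mathcal X$, and let $x_{k+1}$ minimize $\langle t_kg_k,\cdot\rangle+B_k$ over $\mathcal X$. With the same definition of $e_k$, the bound (3.2) still holds.

To see this, set

$$D=B_{k+1}+\langle t_kg_k+\nabla B_k(x_{k+1}),\,\cdot-x_{k+1}\rangle .$$

Optimality of $x_{k+1}$ says that the added term is non-negative on $\mathcal X$. Moreover $\nabla D(\tilde x_k)=t_kg_k-e_k$. Replace $B_{k+1}$ by $D$ in (3.3). Lemma 2.2 for the new $h_k$ bounds the first line of (3.4) by $\|e_k\|_*^2/(2t_k\mu)+D(\tilde x_k)$.

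Put $a=t_k\|g_k\|_*$, $b=\|e_k\|_*$ and $r=\|x_{k+1}-\tilde x_k\|$. Non-negativity of the added term at $\tilde x_k$, with strong convexity of $\Psi$, gives $\sigma r^2\le ar$, so $r\le a/\sigma$. Lemma 2.2 gives $D(x_{k+1})=B_{k+1}(x_{k+1})\le b^2/(2\sigma)$. By (2.1) for $D$,

$$D(\tilde x_k)\le\frac{b^2}{2\sigma}+(a+b)r-\frac\sigma2r^2\le\frac{(a+b)^2}{2\sigma}\le\frac{a^2+b^2}{\sigma},$$

since the quadratic in $r$ increases on $[0,a/\sigma]$. Summing gives (3.2).

### 3.1. Relative Smoothness Assumption

The second bound of [12] uses relative smoothness, in the sense of Lu et al. [5]. We include a proof for completeness. It follows the usual comparison of $f$ with its Bregman model [5, 12], and again uses the cancellation of $\Psi$.

**Definition 3.4 (Relative Smoothness/Convexity).** Let $f$ and $\Psi$ be differentiable convex functions on a convex set $\mathcal X$ with non-empty interior. Relative to $\Psi$, the function $f$ is *$L$-smooth* if $L\Psi-f$ is convex, and *$\mu$-strongly convex* if $f-\mu\Psi$ is convex.

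The definition in [12] consists of the first-order inequalities for these two functions on the interior of $\mathcal X$. It is equivalent, because convexity extends from the interior by continuity. Here $\Psi$ need not be strongly convex.

**Theorem 3.5 ([12, Thm 3.6]).** *Let $f$ be $L$-smooth and $\mu$-strongly convex relative to $\Psi$, where $0\le\mu<L$, and put $q=L/(L-\mu)$. Let $\{\tilde x_i\}_{i\ge0}$ lie in $\mathcal X$, and let $x_i$ minimize $\langle\nabla f(\tilde x_{i-1}),\cdot\rangle+LB(\cdot,\tilde x_{i-1})$ over $\mathcal X$. For $x\in\mathcal X$, define*

$$\delta_i=L\langle\nabla\Psi(x_i)-\nabla\Psi(\tilde x_i),x-\tilde x_i\rangle+\langle\nabla f(x_i),\tilde x_i-x_i\rangle,\qquad M_k=\frac{\sum_{i=1}^kq^i\delta_i}{\sum_{i=1}^kq^i}.$$

*Then, omitting the middle expression when $\mu=0$,*

$$\min_{1\le i\le k}f(\tilde x_i)-f(x)\le\frac{\mu B(x,\tilde x_0)}{q^k-1}+M_k\le\frac{L-\mu}{k}B(x,\tilde x_0)+M_k. \tag{3.5}$$

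*If every $\delta_i\le M$, then $M_k$ may be replaced by $M$.*

*Proof.* Keep the notation $B_i=B(\cdot,\tilde x_i)$. Fix $i$, and consider the model

$$\phi=f(\tilde x_{i-1})+\langle\nabla f(\tilde x_{i-1}),\cdot-\tilde x_{i-1}\rangle+LB_{i-1}.$$

By Definition 3.4, $\phi-f$ is convex and $0\le\phi-f\le(L-\mu)B_{i-1}$. The function $\phi-LB_i$ is affine, so we may evaluate its gradient at $x_i$ to get

$$\phi(\tilde x_i)=\phi(x)-LB_i(x)+\langle\nabla\phi(x_i)-L\nabla B_i(x_i),\tilde x_i-x\rangle .$$

The tangent inequality at $x_i$ for the non-negative convex function $\phi-f$ gives

$$f(\tilde x_i)-\phi(\tilde x_i)\le\langle\nabla f(x_i)-\nabla\phi(x_i),\tilde x_i-x_i\rangle .$$

Add the two displays. The terms in $\nabla\phi(x_i)$ combine to $\langle\nabla\phi(x_i),x_i-x\rangle$, which is non-positive because $x_i$ minimizes $\phi$ over $\mathcal X$. The other inner products sum to $\delta_i$. Therefore

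$$f(\tilde x_i)-f(x)\le(L-\mu)B_{i-1}(x)-LB_i(x)+\delta_i .$$

Multiply by $q^i$ and sum. Since $q^i(L-\mu)=Lq^{i-1}$, the Bregman terms telescope to at most $LB_0(x)$. Dividing by $S=\sum_{i=1}^kq^i$ bounds the left side of (3.5) by $LB_0(x)/S+M_k$. Finally, $L/S\le L/(kq)=(L-\mu)/k$, and $L/S=\mu/(q^k-1)$ when $\mu>0$. The last assertion holds because $M_k$ is a weighted average of the $\delta_i$. ∎

## 4. A Closed-Form Example

Both applications of Lemma 2.2 in (3.4) can be equalities at every step. On $\mathbb R$, take

$$\Psi(x)=\frac\sigma2x^2,\qquad f(x)=\frac\mu2x^2+G|x|,\qquad \tilde x_k=\frac G\sigma\sum_{j=k}^Kt_j,$$

with $G>0$, so that $x^*=\tilde x_{K+1}=0$. For $k\le K$ we have $g_k=\mu\tilde x_k+G$ and $e_k=t_k\mu\tilde x_k$. Both sides of (3.4) then equal

$$\frac{t_k\mu}2\tilde x_k^2+\frac{t_k^2G^2}{2\sigma}.$$

As $B_{K+1}(x^*)=0$, the only loss in (3.2) for this example comes from separating $t_kg_k$ and $e_k$ in the last line of the proof.

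## 5. Discussion and Conclusions

The proof of Theorem 3.1 consists of one splitting and one elementary inequality used twice. For comparison, the route through [8, 13] regards $\tilde x_{k+1}$ as an exact MD step along $v_k=t_kg_k-e_k$, and first proves

$$B(x^*,\tilde x_{k+1})\le B(x^*,\tilde x_k)+\langle v_k,x^*-\tilde x_k\rangle+\frac{\|v_k\|_*^2}{2\sigma}. \tag{5.1}$$

The usual proof of (5.1) combines the optimality condition, the three-point identity, a splitting of the inner product, strong convexity of $\Psi$, and Young's inequality. An alternative passes to the convex conjugate of $\Psi$ and uses its smoothness. In either case, a second argument is then needed to separate $e_k$ from $v_k$ and absorb it into the curvature of $f$.

That route also reaches the estimate (3.4), and Lemma 2.2, like Young's inequality, comes from completing a square. The saving is that (3.3) exhibits the two stages as the same statement about two functions. The square is completed once, and neither (5.1) nor any inner product or distance between iterates appears in the proof of the theorem. The splitting also explains the constants: $t_k\mu$ and $\sigma$ are the strong convexity parameters of its two parts, and $e_k$ and $t_kg_k-e_k$ are their gradients.

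We have considered only unaccelerated MD. It would be interesting to know whether a similar splitting shortens the analysis of the accelerated schemes in [13].
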